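# The Minimax Regret of Nonstationary Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When many agents respond to the same unobserved and changing factors, pooling their feedback should make non-stationarity cheaper. This paper determines by how much. In each of $T$ periods, $N$ agents simultaneously choose between two arms. Baseline rewards are arbitrary, and the agent-time matrix of treatment effects has rank $r$ and variation $V$ per agent. We find the minimax dynamic regret, up to logarithms, for all $N,T,r,V$. Outside a nearly stationary range it is
$$N\sqrt{rT}+(rV)^{1/3}(NT)^{2/3}+NV,$$
and it can be attained without knowing $V$. For $T\le N$ each agent therefore pays $\sqrt{rT}+V$, whereas an isolated agent must pay $V^{1/3}T^{2/3}$. We also treat factors with unknown autoregressive dynamics and no variation budget. Against an oracle that knows the dynamics and all past latent states, the minimax regret is $N\sqrt{rT}+r^{1/3}N^{2/3}T$ up to logarithms, and a polynomial-time algorithm attains it. No incoherence, factor-strength or margin condition is used.

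## 1 Introduction

Bandit algorithms are often deployed on a whole population at once. The members of the population differ, but a few common forces may drive the way their responses change.

**Example 1: Mobile health** An app decides each morning which users to prompt. The benefit of a prompt moves with weather, holidays and circulating illness, and each user has an unknown sensitivity to each.

**Example 2: Promotions** A retailer decides each week which customers receive a discount. Its effect moves with competitors' campaigns and consumer sentiment, neither of which is recorded.

The paper *Nonstationary Latent Bandits* (henceforth NLB) proposed treating such problems as low-rank agent-time panels and learning treatment effects rather than rewards. It analyzes epsilon-greedy matrix completion for $T<N$ under a margin condition, with effect parameters that are constant or have variation $o(\sqrt T)$. It leaves the lower bound open and conjectures that a $\sqrt{NT}$ dependence is necessary. Behind this lies a broader question: how much non-stationarity can a population absorb when its shared structure is hidden? Two obstacles stand in the way of an answer.

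**Challenge 1 Forgetting Selectively** Old data become useless for tracking the factors, but remain valuable for learning the loadings. Restarts, windows and discounting discard both kinds of information.

**Challenge 2 Simultaneous Actions** All $N$ actions of a period precede its feedback. Generic bounds for delayed feedback lose a factor $\sqrt N$, which makes them vacuous here when $T\le N$.

**Contributions** We obtain four results.

First, we give an algorithm for an arbitrary finite family $\mathcal F$ of effect matrices, with regret $\widetilde O(\sqrt{NT\log|\mathcal F|}+N+NV)$ plus the $\ell_1$ approximation error (Theorem 1). Acting simultaneously costs only the additive term $N+NV$.

Second, we determine the minimax dynamic regret for every $N,T,r,V$ (Theorem 2). This is the main result. For bounded rank, $T\le N$ and $V=\sqrt T$, the regret per agent falls from $T^{5/6}$ to $T^{1/2}$, which is the rate of a stationary bandit.

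Third, we remove the need to know $V$ (Theorem 3). For bounded rank, one algorithm with no problem-dependent input is optimal at every budget.

Finally, we give a polynomial-time algorithm that is optimal in wide panels. When the factors follow unknown autoregressive dynamics, it is optimal for panels of every shape (Theorems 4 and 5).

## 2 Related Work

**Non-stationary latent bandits** Besbes et al. (2014) proved the single-agent rate $V^{1/3}T^{2/3}$. Auer et al. (2019), Chen et al. (2019) and Wei & Luo (2021) adapt to unknown non-stationarity through randomly scheduled exploration, an idea we borrow. Hong et al. (2020) study a finite latent chain whose reward models are known or drawn from a known prior. Trella et al. (2024) study a latent autoregression and obtain sublinear dynamic regret when its innovations are small. Khosravi & Huo (2026) track a changing subspace with observed action features, at a cost that includes $T^{2/3}$. Each of these works has a single stream of feedback.

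**Multi-agent bandits with heterogeneous feedback** Jain & Pal (2022) use a stationary low-rank user-item matrix. Li et al. (2021) combine clustering with change detection. Peng (2026) tracks the best common arm of a heterogeneous network, and Chan et al. (2021) parallelize stationary contextual bandits. We know of no earlier minimax rate for personalized decisions with unknown loadings and moving factors.

**Causal inference in non-stationary bandits** Centering the action removes arbitrary baselines (Greenewald et al., 2017; Carranza et al., 2023). Farias et al. (2022) extract factors from donor units by PCA to learn one unit's constant effect. Our holdout group descends from their donors, but it is randomized so that it reveals the factors of the effects. Mehrotra et al. (2026) estimate heterogeneous effect trajectories under non-adaptive assignment and incoherence.

**Regression-based exploration** Our action rule is a smooth form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Bounding each estimate's error through the previous one follows Simchi-Levi & Xu (2022). Our loss is the Bregman loss of the hyperbolic entropy of Ghai et al. (2020).

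## 3 Framework

There are $N\ge2$ agents, $T\ge2$ periods and, as in NLB, two arms. Each *entry* $(i,t)$ has a pair of potential outcomes $R_{i,t}(0),R_{i,t}(1)\in[0,1]$. These pairs are independent across entries, and their laws are fixed before play. In period $t$ the learner chooses all actions $A_{i,t}\in\{0,1\}$ and then observes $R_{i,t}=R_{i,t}(A_{i,t})$.

The treatment effect is $\tau_{i,t}=\mathbb E\{R_{i,t}(1)-R_{i,t}(0)\}$. Write $\boldsymbol\tau$ for the $N\times T$ matrix of effects and $\boldsymbol\tau_t$ for its columns. Nothing is assumed about the baselines $\mathbb E R_{i,t}(0)$. With $\operatorname{reg}(p,y)=y_+-py$, the dynamic regret is
$$\mathcal R_{N,T}=\mathbb E\sum_{i,t}\operatorname{reg}(A_{i,t},\tau_{i,t}).$$

**A 1.** (Latent Factors) $\boldsymbol\tau_t=\mathbf U\boldsymbol z_t$ for unknown $\mathbf U\in\mathbb R^{N\times r}$ and $\boldsymbol z_t\in\mathbb R^r$, where $1\le r\le\min(N,T)$.

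**A 2.** (Variation Budget) $N^{-1}\sum_{t=2}^T\|\boldsymbol\tau_t-\boldsymbol\tau_{t-1}\|_1\le V$, where $0\le V\le T$.

A1 holds whenever both mean reward matrices have low rank, as in NLB. A2 holds whenever each agent's effect has variation at most $V$.

Throughout, $n=NT$ and $\Lambda=\log(3n)>2$. The norm $\|\cdot\|_1$ is entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. Clipping is always to $[-1,1]$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between lines.

## 4 Lagged Exponential Weights

### 4.1 Exploration and Effect Scores

For an exploration level $\epsilon\in[1/n,1]$ and $x\in[-1,1]$, define
$$w_\epsilon(x)=\sqrt{\epsilon^2+x^2},\qquad \theta_\epsilon(x)=\operatorname{arsinh}(x/\epsilon),\qquad p_\epsilon(x)=\frac1{1+e^{-\theta_\epsilon(x)}}.$$
We omit the subscript when the level is $\epsilon$. Note that $|\theta|\le\Lambda$ and $w=\epsilon\cosh\theta$.

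Given a forecast $g$ of an effect $\tau$, we draw $A\sim\text{Bernoulli}(p)$ with $p=p_\epsilon(g)$ and form the score
$$Y=\frac{(A-p)(R-1/2)}{p(1-p)}.\tag{1}$$
Since $1/\{p(1-p)\}=2+2\cosh\theta(g)$, every baseline gives
$$\mathbb EY=\tau,\qquad \mathbb EY^2\le\frac1{4p(1-p)}\le\frac{w(g)}\epsilon,\qquad |Y-\tau|\le\frac4\epsilon.\tag{2}$$
The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then yields
$$\mathbb Ee^{\lambda(Y-\tau)}\le e^{\lambda^2w(g)/\epsilon}\qquad\text{for }|\lambda|\le\epsilon/4.\tag{3}$$

We evaluate a candidate effect $x$ by the following loss and excess loss:
$$\ell(x;y)=w(x)-\theta(x)y,\qquad D(x,y)=\ell(x;y)-\ell(y;y).$$
By (2), the term $w(x)$ charges a candidate for the variance it would cause if used as a forecast. The coefficient of $y$ is at most $\Lambda$ in absolute value, so drift and misspecification are paid for in $\ell_1$.

### 4.2 The Algorithm

The algorithm estimates the column it has just observed and uses that estimate in the next period.

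---
**Algorithm 1** Lagged Exponential Weights (LEW)

**Input:** Level $\epsilon$; prior $\pi$ on a finite set $\mathcal F\subset[-1,1]^{N\times T}$. Set $\eta=\epsilon/(32\Lambda^2)$ and $\boldsymbol g_1=\mathbf 0$.

**for** $t=1,\dots,T$ **do**

- **Step 1:** Draw $A_{i,t}\sim\text{Bernoulli}\{p_\epsilon(g_{i,t})\}$ independently and compute the scores $Y_{i,t}$.
- **Step 2:** Set $q_t(f)\propto\pi(f)\exp\{-\eta\sum_{s\le t}\sum_i\ell(f_{i,s};Y_{i,s})\}$.
- **Step 3:** Draw $f\sim q_t$ and let $\boldsymbol g_{t+1}$ be its column $t$.

---

**The low-rank prior** Let $\mathcal N(\rho,L)$ consist of the clipped products of an $N\times\rho$ matrix and a $\rho\times L$ matrix, both with entries in $n^{-2}\mathbb Z\cap[-1,1]$. Draw $(\rho,b)$ uniformly from $[N]\times[T]$. Cut time into $L=\lceil T/b\rceil$ consecutive blocks of length $b$, the last possibly shorter. Draw a uniform element of $\mathcal N(\rho,L)$ and repeat its $j$th column throughout block $j$. This prior depends on neither $r$ nor $V$.

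## 5 Regret Analysis

**Theorem 1** (Regret Bound for LEW). *Under A2, for every prior $\pi$ and every $f\in\mathcal F$, Algorithm 1 satisfies $\mathcal R_{N,T}\le2\epsilon n+18G$, where*
$$G:=\mathbb E\sum_{i,t}D(g_{i,t},\tau_{i,t})\le\frac{64\Lambda^2}{\epsilon}\log\frac1{\pi(f)}+4\Lambda\|f-\boldsymbol\tau\|_1+3\Lambda N(V+1).$$

The proof is in Appendix A. The usual analysis of exponential weights needs $q_t$ to stay close to $q_{t-1}$, which forces the learning rate to shrink with $N$. We bound the error of $q_t$ after the update, so no such stability is needed. The noise in this error depends on the previous forecast, and our loss makes that dependence a contraction.

**Theorem 2** (Minimax Regret). *Let $\mathcal R^*$ be the infimum over algorithms of the worst-case regret under A1 and A2. Then $c\,\Phi\le\mathcal R^*\le C\Lambda^{3/2}\Phi$, where*
$$\Phi=N\sqrt T+N\min\big\{\sqrt{rT},\,V^{1/3}T^{2/3}\big\}+(rV)^{1/3}(NT)^{2/3}+NV.$$
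*Algorithm 1 attains the upper bound with the low-rank prior and a level determined by $N,T,r,V$.*

The proof is in Appendix B. Once $V\ge r^{3/2}/\sqrt T$, the rate simplifies to
$$\Phi\asymp N\sqrt{rT}+(rV)^{1/3}(NT)^{2/3}+NV.\tag{4}$$
The first term pays for learning each agent's loadings once. The second pays for tracking the factors, a task shared by all agents. The third pays for acting one period late, and remains even if all past effects are revealed exactly.

The middle term equals $(NV)^{1/3}(T\sqrt{rN})^{2/3}$, so for $T\le N$ the other two dominate it and
$$\Phi/N\asymp\sqrt{rT}+V.$$
Raising the variation up to $\sqrt{rT}$ then leaves the order of regret unchanged.

*Remark* 1. Theorem 2 answers the lower-bound question of NLB in the absence of a margin condition. The conjectured $\sqrt{NT}$ is a valid lower bound, but it is too small by a factor of at least $\sqrt N$ when effects are agent-specific. The upper bounds of NLB assume a margin and are not directly comparable.

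## 6 Extensions

### 6.1 Unknown Variation

Only $\epsilon$ needs tuning. We start with a small level and double it whenever an *audit* finds the forecasts to be poor. An audit explores at a level $h\ge\epsilon$ on randomly marked blocks of time.

Take a nonempty set $\mathcal B$ of marked blocks, a rank $\rho\le N$, and $f\in\mathcal N(\rho,|\mathcal B|)$, whose columns are assigned to the blocks of $\mathcal B$. Put $s_{i,u}=\operatorname{sign}(f_{i,u}-g_{i,u})\,\mathbf I\{|f_{i,u}-g_{i,u}|>|g_{i,u}|/2\}$. The audit's statistic and penalty are
$$\mathsf S=\sum\Big\{s_{i,u}(Y_{i,u}-g_{i,u})-\tfrac14|s_{i,u}|(|g_{i,u}|+h)\Big\},\qquad \mathsf P=\frac{48\Lambda\rho(N+|\mathcal B|)}h,$$
where the sum runs over the entries of $\mathcal B$ observed so far.

---
**Algorithm 2** Audited Lagged Exponential Weights (A-LEW)

**Input:** Rank guess $r_0\in[1,T]$. Start with $\epsilon=\epsilon_0=\sqrt{r_0/T}$. Count periods and blocks from the start of each epoch.

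- **Step 1:** Start a fresh copy of Algorithm 1 with the low-rank prior, called the *base*. Create an audit $(b,h)$ for each power of two $b\le T$ and each $h\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $h\le1$.
- **Step 2:** Audit $(b,h)$ marks each block of length $b$ independently with probability $\epsilon/h$. Using the base's forecasts, it proposes arm 1 with probability $p_h(g_{i,t})$ in marked blocks and $p_\epsilon(g_{i,t})$ elsewhere.
- **Step 3:** For each entry independently, choose uniformly among the base and the audits. Play the chosen procedure's proposal and give it the reward. Give the others reward $1/2$. Each computes (1) from its own proposal and probability.
- **Step 4:** After each period, raise an alarm if $\mathsf S-\mathsf P>C_1\Lambda^3\epsilon n$ for some audit and some $(\mathcal B,\rho,f)$. On an alarm, double $\epsilon$ and begin a new epoch at Step 1. Once $\epsilon>1$, always play arm 0.

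---

**Theorem 3** (Regret Bound for A-LEW). *Let $C_1$ be sufficiently large. Under A1 and A2, simultaneously for all $r$ and $V$, Algorithm 2 satisfies*
$$\mathcal R_{N,T}\le C\Lambda^6\Psi,\qquad \Psi=N\sqrt T\Big(\sqrt{r_0}+\frac r{\sqrt{r_0}}\Big)+(rV)^{1/3}(NT)^{2/3}+NV.$$

The proof is in Appendix C. With $r_0=r$ this gives (4) without knowledge of $V$. With $r_0=1$ it is minimax optimal, up to logarithms, for every bounded rank and every budget.

### 6.2 Polynomial Time and Fast-Moving Factors

Algorithms 1 and 2 take exponential time. Moreover, autoregressive factors, such as those in the simulations of NLB, typically have $V\asymp T$. A randomized holdout group addresses both issues.

To model random factors, let $(\mathcal G_t)$ be a filtration that the learner does not influence. The laws of the period-$t$ outcomes are $\mathcal G_t$-measurable, and Section 3 applies conditionally on $\mathcal G_T$, with $\mathbf U$ nonrandom. Let $\bar{\boldsymbol\tau}_t=\mathbb E(\boldsymbol\tau_t\mid\mathcal G_{t-1})$.

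**A 3.** (Latent Dynamics) There are $1\le k<T$, $\kappa\ge1$, and unknown nonrandom $\boldsymbol\alpha,\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_k$ with $\sum_j\|\boldsymbol\Gamma_j\|\le\kappa$, such that $\bar{\boldsymbol\tau}_t=\boldsymbol\alpha+\sum_{j=1}^k\boldsymbol\Gamma_j\boldsymbol\tau_{t-j}$ for $t>k$.

A3 requires neither mixing nor small innovations. It includes an $r$-state hidden Markov chain with transition matrix $\mathbf K$ and linearly independent effect profiles, for which $\boldsymbol\Gamma_1=\mathbf U\mathbf K^\top\mathbf U^+$. The benchmark knows the law of the process and observes $\mathcal G_{t-1}$:
$$\bar{\mathcal R}_{N,T}=\mathbb E\sum_{i,t}\{(\bar\tau_{i,t})_+-A_{i,t}\tau_{i,t}\}=\mathbb E\sum_{i,t}\operatorname{reg}(A_{i,t},\bar\tau_{i,t}).$$

---
**Algorithm 3** Holdout Factor Bandits (HFB)

**Input:** Holdout size $m$; level $\epsilon$; mode *drift* or *forecast*. Draw a uniform set $\mathcal S$ of $m$ agents. Set $\nu=C_0\sqrt{(m+T)\Lambda}$, and let $\mathbf P=\mathbf 0$ be an orthogonal projector on $\mathbb R^m$.

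**for** $t=1,\dots,T$ **do**

- **Step 1:** Treat agent $i$ with probability $p_{i,t}=1/2$ if $i\in\mathcal S$, and $p_{i,t}=p_\epsilon(g_{i,t})$ otherwise. Let $\boldsymbol y_t\in[-1,1]^m$ collect the scores of $\mathcal S$.
- **Step 2:** While $(\mathbf I-\mathbf P)[\boldsymbol y_1,\dots,\boldsymbol y_t]$ has operator norm above $4\nu$, add its top left singular vector to the range of $\mathbf P$. Then set $\mathbf P_t=\mathbf P$ and $\boldsymbol x_t=\mathbf P_t\boldsymbol y_t$.
- **Step 3:** For $i\notin\mathcal S$, let $\widehat{\boldsymbol\beta}_{i,t}$ minimize $\|\boldsymbol\beta\|^2+\sum_{s\le t}v_{i,s}(Y_{i,s}-\boldsymbol\varphi_s^\top\boldsymbol\beta)^2$, where $v_{i,s}=p_{i,s}(1-p_{i,s})$.

**Forecasts:** Let $\widehat\tau_{i,t}$ be the clipped value of $\boldsymbol\varphi_t^\top\widehat{\boldsymbol\beta}_{i,t-1}$.

- In drift mode, $\boldsymbol\varphi_t=\boldsymbol x_t$, $g_{i,1}=0$ and $g_{i,t+1}=\widehat\tau_{i,t}$.
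- In forecast mode, $\boldsymbol\varphi_t=(1,\boldsymbol x_{t-1},\dots,\boldsymbol x_{t-k})$ for $t>k$, $\boldsymbol\varphi_t=\mathbf 0$ for $t\le k$, and $g_{i,t}=\widehat\tau_{i,t}$.

---

**Theorem 4** (Regret Bound for HFB). *Algorithm 3 runs in polynomial time. With $m$ and $\epsilon$ as in Appendix D, the following hold.*

*(a) Under A1 and A2, the drift mode, which does not use $V$, satisfies*
$$\mathcal R_{N,T}\le C\Lambda^{3/2}\big(N\sqrt{rT}+r^{1/3}N^{2/3}T\big)+CNV.$$

*(b) Under A1 and A3, the forecast mode satisfies*
$$\bar{\mathcal R}_{N,T}\le C\Lambda^{3/2}\big\{N\sqrt{(k+\kappa^2)rT}+(\kappa^2r)^{1/3}N^{2/3}T\big\}.$$

Part (a) matches (4) whenever $N\ge T^{3/2}/\sqrt r$. Part (b) is optimal for panels of every shape, as Appendix E shows.

**Theorem 5** (Lower Bound under Latent Dynamics). *Let $2\le r\le\min(N,T)$, $k=1$ and $\kappa=2$. For every algorithm, some instance satisfying A1 and A3 has*
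$$\bar{\mathcal R}_{N,T}\ge c\big(N\sqrt{rT}+r^{1/3}N^{2/3}T\big).$$

## 7 Discussion and Open Questions

A population pays for heterogeneity once and shares the cost of tracking. In a wide panel, what remains of the cost of non-stationarity is the lag that full information would also suffer.

Three questions remain open. The first is whether the rate of Theorem 2 can be attained in polynomial time for all $N$ and $T$. The second is whether the loss of up to $\sqrt r$ in Theorem 3 with $r_0=1$ is necessary. The third is how the rates change with many arms or with covariates, neither of which is treated here.

**Broader Impact Statement** This work is theoretical. Algorithm 3 places a disproportionate share of the cost of exploration on a fixed group, which should be weighed in applications involving people.

## References

- NLB: *Nonstationary Latent Bandits*. Manuscript.
- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
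- Auer, Gajane, Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT.
- Besbes, Gur, Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS.
- Bhaskara, Lattanzi, Vassilvitskii, Zadimoghaddam (2019). Residual based sampling for online low rank approximation. FOCS.
- Carranza, Krishnamurthy, Athey (2023). Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. AISTATS.
- Chan et al. (2021). Parallelizing contextual bandits. arXiv:2105.10590.
- Chen, Lee, Luo, Wei (2019). A new algorithm for non-stationary contextual bandits. COLT.
- Cohen et al. (2015). Uniform sampling for matrix approximation. ITCS.
- Farias, Moallemi, Peng, Zheng (2022). Synthetically controlled bandits. arXiv:2202.07079.
- Foster, Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML.
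- Ghai, Hazan, Singer (2020). Exponentiated gradient meets gradient descent. ALT.
- Greenewald et al. (2017). Action centered contextual bandits. NeurIPS.
- Hong et al. (2020). Non-stationary latent bandits. arXiv:2012.00386.
- Jain, Pal (2022). Online low rank matrix completion. arXiv:2209.03997.
- Karnin, Liberty (2015). Online PCA with spectral bounds. COLT.
- Khosravi, Huo (2026). Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269.
- Kwapień, Pełczyński (1970). The main triangle projection in matrix spaces and its applications. Studia Mathematica.
- Li, Wu, Wang (2021). Unifying clustered and non-stationary bandits. AISTATS.
- Mehrotra, Tran, Vu, Zampetakis (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
- Peng (2026). Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824.
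- Simchi-Levi, Xu (2022). Bypassing the monster. Mathematics of Operations Research.
- Trella et al. (2024). Non-stationary latent auto-regressive bandits. arXiv:2402.03110.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge. COLT.
- Zhang (2006). Information-theoretic upper and lower bounds for statistical estimation. IEEE Transactions on Information Theory.

## Appendix A Proof of Theorem 1

Define $\chi(x,y)=(|x-y|-|x|/2)_+$, which is 1-Lipschitz in $y$.

**Lemma 1.** *Let $x,y,y'\in[-1,1]$ and $\delta=\theta(x)-\theta(y)$. Then $D(x,y)\ge0$, and:*

*(a) $|D(x,y)-D(x,y')|\le2\Lambda|y-y'|$. In particular, $D(x,y)\le2\Lambda|x-y|$.*

*(b) $w(x)\le2w(y)+2D(x,y)$.*

*(c) $\delta^2w(y)\le3\Lambda D(x,y)$.*

*(d) $|x-y|\le w(x)/8+18D(x,y)$. Hence $\chi(x,y)\le\epsilon+18D(x,y)$.*

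*(e) $\operatorname{reg}\{p_h(x),y\}\le h+\chi(x,y)$ for every level $h$.*

*Proof.* With $\phi(u)=e^u-1-u$, direct calculation gives
$$D(x,y)=\int_y^x\frac{u-y}{w(u)}\,du=\frac\epsilon2\big\{e^{\theta(y)}\phi(\delta)+e^{-\theta(y)}\phi(-\delta)\big\},\qquad \partial_yD(x,y)=-\delta.$$
Part (a) follows from $|\delta|\le2\Lambda$. For (b), apply $e^u\le2+2\phi(u)$ to $w(x)=\frac\epsilon2\{e^{\theta(y)}e^\delta+e^{-\theta(y)}e^{-\delta}\}$. Part (c) follows from $\phi(u)\ge u^2/(2+|u|)$ and $2+|\delta|\le3\Lambda$.

For (d), suppose $|x-y|>w(x)/8$. Since $w$ is 1-Lipschitz, $w\le9|x-y|$ between $x$ and $y$. The integral is then at least $|x-y|/18$.

For (e), assume $x\ge0$ by symmetry. If $y<0$, the regret is at most $|y|\le\chi(x,y)$. If $y\ge0$, it equals $y\{1-p_h(x)\}$. Now use $y\le3x/2+\chi(x,y)$ and $x\{1-p_h(x)\}\le xh/\{x+w_h(x)\}\le h/2$. ∎

*Proof of Theorem 1.* Parts (d) and (e) give $\mathcal R_{N,T}\le2\epsilon n+18G$. We bound $G$ by an exponential-moment argument in the style of Zhang (2006).

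Write $\xi_{i,t}=Y_{i,t}-\tau_{i,t}$ and $\delta_{i,t}=\theta(f_{i,t})-\theta(\tau_{i,t})$, and set
$$\ell_t(f)=\sum_i\{D(f_{i,t},\tau_{i,t})-\delta_{i,t}\xi_{i,t}\},\qquad \psi_t(f)=\sum_i\Big\{\eta\delta_{i,t}\xi_{i,t}-\frac{\eta^2\delta_{i,t}^2w(g_{i,t})}\epsilon\Big\}.$$
The function $\ell_t$ differs from the period-$t$ loss by a term that does not depend on $f$. Thus $q_t=\pi\exp(-\eta\sum_{s\le t}\ell_s)/Z_t$, where $Z_t$ normalizes and $Z_0=1$. Write $q[\cdot]$ for an average over $f\sim q$. Jensen's inequality gives
$$q_t[\psi_t+\eta\ell_t]\le\log q_t[e^{\psi_t+\eta\ell_t}]=\log q_{t-1}[e^{\psi_t}]+\log(Z_{t-1}/Z_t).$$
Given the past and $\boldsymbol g_t$, the $\xi_{i,t}$ are independent. So (3) gives $\mathbb E\log q_{t-1}[e^{\psi_t}]\le0$.

Sum over $t$ and keep only one fixed comparator $f^*$ in $Z_T$. By Lemma 1(a),
$$\frac1\eta\sum_t\mathbb E\,q_t[\psi_t+\eta\ell_t]\le K:=\frac1\eta\log\frac1{\pi(f^*)}+2\Lambda\|f^*-\boldsymbol\tau\|_1.\tag{5}$$
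The scores cancel in $(\psi_t+\eta\ell_t)/\eta$, leaving $D(f,\tau)-(\eta/\epsilon)\delta^2w(g)$ at each entry. By Lemma 1(b) and (c),
$$\frac\eta\epsilon\delta^2w(g)\le\frac{6\Lambda D(f,\tau)+8\Lambda^2D(g,\tau)}{32\Lambda^2}\le\frac{D(f,\tau)+D(g,\tau)}4.$$
Let $F=\sum_t\mathbb E\,q_t[\sum_iD(f_{i,t},\tau_{i,t})]$. Then (5) gives $\frac34F-\frac14G\le K$.

Since $\boldsymbol g_{t+1}$ is column $t$ of a draw from $q_t$, Lemma 1(a) also gives $G\le F+2\Lambda N(V+1)$. Eliminating $F$ yields $G\le2K+3\Lambda N(V+1)$. ∎

## Appendix B Proof of Theorem 2

### B.1 Upper Bound

A matrix in $[-1,1]^{N\times L}$ of rank at most $\rho\le N$ factors with inner dimension $\rho$ and with all entries of both factors in $[-1,1]$. To see this, take a basis of rows of maximal volume and apply Cramer's rule. Rounding the factors gives an element of $\mathcal N(\rho,L)$ within $1/n$ in every entry. Also, $\log|\mathcal N(\rho,L)|\le2\Lambda\rho(N+L)$.

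Fix a block length $b$, and put $L=\lceil T/b\rceil$ and $d_b=\min(r,L)(N+L)$. Freeze $\boldsymbol\tau$ at the first period of each block and round. The result $f^*$ satisfies
$$\|f^*-\boldsymbol\tau\|_1\le bNV+1,\qquad \log\{1/\pi(f^*)\}\le3\Lambda d_b.\tag{6}$$
Theorem 1 therefore gives
$$G\le C\Lambda^3d_b/\epsilon+C\Lambda(bNV+N).\tag{7}$$
Take $\epsilon=\min\{1,(\Lambda^3d_b/n)^{1/2}\}$. Since the regret never exceeds $n$, and $N\le\sqrt{nd_b}$,
$$\mathcal R_{N,T}\le C\Lambda^{3/2}\big(\sqrt{nd_b}+bNV\big).$$

For $a\ge1$, let $b_a=\min\{T,\lceil(anT)^{1/3}(NV)^{-2/3}\rceil\}$, with $b_a=T$ if $V=0$. At $b=b_a$,
$$\sqrt{naL}+bNV\le C\{\sqrt{na}+(aV)^{1/3}n^{2/3}+NV\}.\tag{8}$$
Up to the factor $C\Lambda^{3/2}$, we obtain two bounds on the regret.

- Using $d_b\le r(N+L)$ and $a=r$ gives $N\sqrt{rT}+(rV)^{1/3}n^{2/3}+NV$.
- Using $d_b\le2NL$ and $a=N$ gives $N\sqrt T+NV^{1/3}T^{2/3}+NV$.

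The smaller of the two is at most $\Phi$.

### B.2 Lower Bound

All our lower bounds use Bernoulli rewards with baseline $1/2$, and the inequality $\operatorname{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$.

**Lemma 2.** *Let the instance be determined by independent uniform signs. Suppose that before period $t$ a sign $s$ affects at most $K$ entries, each with effect $s\Delta$, where $\Delta\le1/4$ and $K\Delta^2\le1/64$. Then any guess of $s$ made before the feedback of period $t$ is wrong with probability at least $1/4$.*

*Proof.* Condition on the other signs. By the chain rule, the divergence between the two laws of the history is at most $(64/3)K\Delta^2\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. ∎

Form $a\le N$ groups of $\lfloor N/a\rfloor$ agents and $L\le T$ blocks of $\lfloor T/L\rfloor$ periods. Give each group-block cell an independent uniform effect $\pm\Delta$, where $\Delta=\sqrt{aL/n}/8$. Leftover agents have effect zero, and leftover final periods repeat the last column.

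The cells cover at least $n/4$ entries, so Lemma 2 gives average regret at least $\sqrt{aLn}/128$. The rank is at most $\min(a,L)$. The variation is at most $2\Delta(L-1)$, which is at most $V$ if $L=1$ or $L\le L_a:=(V^2n/a)^{1/3}$. We make two choices.

- Taking $a=N$ and $L=\max\{1,\lfloor\min(r,L_N)\rfloor\}$ gives the first two terms of $\Phi$.
- If $L_r\le T$, taking $a=r$ and $L=\max(1,\lfloor L_r\rfloor)$ gives the third term. If $L_r>T$, then $rT^2<NV^2$ and the third term is below $NV$.

Finally, give all agents a common effect $\pm V/(4T)$, with a fresh sign in each period. The rank is at most one and A2 holds. Every action is wrong with probability $1/2$, so the regret is $NV/8$. The largest of these bounds is at least $c\,\Phi$. ∎

## Appendix C Proof of Theorem 3

Let $b$ be the largest power of two not exceeding $b_r$, and let $L=\lceil T/b\rceil$. Let $h_*$ be the smallest of $\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$ with
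$$h_*n\ge\sqrt{nr(N+L)}+bNV+rN/\epsilon_0.$$
By (8), $h_*n\le C\Psi$. We may assume $h_*\le1$, since otherwise the claim is trivial. For every $\epsilon\ge\epsilon_0$,
$$r(N+L)/h_*\le h_*n,\qquad bNV+N\le h_*n,\qquad rN\le\epsilon h_*n.\tag{9}$$

**Step 1: One epoch.** Condition on the history before an epoch of level $\epsilon$. Pad the remaining panel to $T$ periods by repeating its last column, and imagine running the epoch to the end while ignoring alarms.

There are $J\le C\Lambda^2$ procedures. Each faces an instance of Section 3 with effects $\boldsymbol\tau'=\boldsymbol\tau/J$, which satisfy A1 and A2. The actual expected regret is the sum of their regrets for $\boldsymbol\tau'$. Each procedure's expected level at any entry is at most $2\epsilon$. By Lemma 1(e), the expected regret of the epoch is at most
$$J\Big\{2\epsilon n+\mathbb E\sum_{\text{epoch}}\chi(g_{i,t},\tau'_{i,t})\Big\}.\tag{10}$$
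The base never uses an audit's data, so its forecasts are independent of all marks.

**Step 2: Concentration.** Condition on the marks. Apply (3) at level $h$ with $\lambda=\pm hs_{i,u}/8$, followed by Markov's inequality. For each fixed audit, period and $(\mathcal B,\rho,f)$,
$$\Big|\sum s(Y-\tau')\Big|\le\tfrac18\sum|s|(|g|+h)+\mathsf P$$
except with probability $2e^{-6\Lambda\rho(N+|\mathcal B|)}$. There are at most $n^4$ choices of the audit, the period, $\rho$ and $|\mathcal B|$. For each, there are at most $e^{3\Lambda\rho(N+|\mathcal B|)}$ pairs $(\mathcal B,f)$. So all these inequalities hold on an event $\Omega$ of probability at least $1-n^{-2}$.

On $\Omega$, Lemma 1(d) and $w_\epsilon(g)\le|g|+h$ give
$$\mathsf S-\mathsf P\le18\sum_{i,t}D(g_{i,t},\tau'_{i,t}).\tag{11}$$
The identity $s(f-g)-|s||g|/2=\chi(g,f)$ gives, also on $\Omega$,
$$\mathsf S-\mathsf P\ge\sum\{\chi(g,\tau')-2|f-\tau'|-h\}-2\mathsf P,\tag{12}$$
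where the sum has the same range as in $\mathsf S$.

**Step 3: Levels $\epsilon\ge h_*$.** By (7) and (9), the base has $G\le C\Lambda^3\epsilon n$. So (10) is at most $C\Lambda^5\epsilon n$. For large $C_1$, (11) and Markov's inequality bound the probability of an alarm by $1/4+n^{-2}<1/3$.

Level $2^jh_*$ is thus reached with probability at most $3^{-j}$. These epochs cost at most $C\Lambda^5h_*n$ in total. This includes a final phase with $\epsilon>1$, whose regret is at most $n<\epsilon n$.

**Step 4: Levels $\epsilon<h_*$.** Let $M=C_2\Lambda^3h_*n$, with $C_2$ large compared with $C_1$. Condition on the base's forecasts. Let $t_*$ be the first period at which the cumulative sum of $\chi(g,\tau')$ reaches $M$, if there is one. We show that an alarm is raised by then with high probability.

Let $f^*\in\mathcal N(r,L)$ be a rounded block approximation to $\boldsymbol\tau'$, with error as in (6). Its restriction to any set $\mathcal B$ of blocks lies in $\mathcal N(r,|\mathcal B|)$. For each block $B$, put
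$$\omega_B=\sum_{u\in B,\ u\le t_*}\ \sum_i\big\{\chi(g_{i,u},\tau'_{i,u})-2|f^*_{i,u}-\tau'_{i,u}|-h_*\big\}-\frac{96\Lambda r}{h_*}.$$
By (6) and (9), $\sum_B\omega_B\ge M-C\Lambda h_*n\ge M/2$. Call $B$ *heavy* if $\omega_B>192\Lambda r/\epsilon$, and *light* if $0<\omega_B\le192\Lambda r/\epsilon$. One of these two classes has total weight at least $M/4$.

Suppose it is the heavy class. Audit $(b,\epsilon)$ marks every block. Take $\mathcal B$ to be the heavy blocks. On $\Omega$, (12) and (9) give
$$\mathsf S-\mathsf P\ge\tfrac12\sum_{B\in\mathcal B}\omega_B-\frac{96\Lambda rN}\epsilon\ge\frac M8-96\Lambda h_*n>C_1\Lambda^3\epsilon n.$$

Suppose instead it is the light class. Take $\mathcal B$ to be the light blocks marked by audit $(b,h_*)$. Their total weight has mean $\mu\ge C_2\Lambda^3\epsilon n/4$, and is a sum of independent terms in $[0,192\Lambda r/\epsilon]$. By Chernoff's bound, it falls below $\mu/2$ with probability at most $\exp\{-\mu\epsilon/(1536\Lambda r)\}$. This is at most $n^{-2}$, because $\epsilon^2n\ge N\ge r$. Otherwise, on $\Omega$, (12) and (9) give
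$$\mathsf S-\mathsf P\ge\frac\mu2-\frac{96\Lambda rN}{h_*}\ge\frac{C_2\Lambda^3\epsilon n}8-96\Lambda\epsilon n>C_1\Lambda^3\epsilon n.$$

Since $\chi\le2$, the expectation in (10) is at most $M+2N+4/n$. Each such epoch therefore costs at most $C\Lambda^5h_*n$, and there are at most $C\Lambda$ of them. Together with Step 3, this proves the theorem. ∎

## Appendix D Proof of Theorem 4

We use the following standard fact (Vershynin, 2018, Theorem 4.4.5). If an $a\times b$ matrix $\boldsymbol\Xi$ has independent centered entries bounded by 2, then for $u>0$,
$$\Pr\big\{\|\boldsymbol\Xi\|>C(\sqrt a+\sqrt b+u)\big\}\le2e^{-u^2}.\tag{13}$$

Step 2 of Algorithm 3 is a variant of the online PCA of Karnin & Liberty (2015). We analyze it by a determinant potential, in the spirit of Bhaskara et al. (2019), and by the classical dyadic splitting of a triangular matrix (cf. Kwapień & Pełczyński, 1970).

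**Lemma 3.** *Let $\mathbf Y=[\boldsymbol y_1,\dots,\boldsymbol y_T]=\mathbf M+\boldsymbol\Xi$, where $\mathbf M\in[-1,1]^{m\times T}$ has rank at most $r$, $\|\boldsymbol\Xi\|\le\nu$ and $\nu\ge1$. Then $\operatorname{rank}\mathbf P_T\le3r\Lambda$, and $\mathbf X=[\boldsymbol x_1,\dots,\boldsymbol x_T]$ satisfies $\|\mathbf X-\mathbf M\|\le C\nu\Lambda$.*

*Proof.* Let $\mathbf Q=(\mathbf I-\mathbf P)\mathbf M$. The potential $\det(\mathbf I+\mathbf Q^\top\mathbf Q/\nu^2)$ starts below $e^{r\Lambda}$ and is always at least 1. Adding a direction $\boldsymbol v$ multiplies it by $1-\gamma$, where
$$\gamma=\boldsymbol v^\top\mathbf Q(\nu^2\mathbf I+\mathbf Q^\top\mathbf Q)^{-1}\mathbf Q^\top\boldsymbol v.$$
Let $\sigma>4\nu$ be the associated singular value, and $\boldsymbol a$ the right singular vector padded with zeros. Then $\|\mathbf Q\boldsymbol a-\sigma\boldsymbol v\|\le\nu$. By Cauchy–Schwarz,
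$$\gamma\ge\frac{(\boldsymbol v^\top\mathbf Q\boldsymbol a)^2}{\nu^2+\|\mathbf Q\boldsymbol a\|^2}\ge\frac{(\sigma-\nu)^2}{\nu^2+(\sigma+\nu)^2}\ge\frac13.$$
This proves the rank bound.

Column $t$ of $\mathbf Y-\mathbf X$ is $(\mathbf I-\mathbf P_t)\boldsymbol y_t$. Put $\mathbf P_u=\mathbf I$ and $\boldsymbol y_u=\mathbf 0$ for $u>T$, and let $K=\lceil\log_2(T+1)\rceil$. Consider a dyadic subinterval of $[2^K]$ whose left half $I$ ends at $s$ and whose right half ends at $s'$. Associate with it the matrix whose columns are $(\mathbf P_{s'}-\mathbf P_s)\boldsymbol y_t$ for $t\in I$, and zero otherwise.

These matrices sum to $\mathbf Y-\mathbf X$ by telescoping. Each has norm at most $4\nu$, by the stopping rule at period $s$. Those of a given length have disjoint column supports and orthogonal ranges. Hence $\|\mathbf Y-\mathbf X\|\le4\nu K$, and the second claim follows. ∎

The next lemma uses the leave-one-out argument of Cohen et al. (2015). A subscript $\mathcal S$ selects rows.

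**Lemma 4.** *There are a matrix $\mathbf W\in\mathbb R^{N\times m}$ and a set $\mathcal D\subset[N]$, determined by $(\mathbf U,\mathcal S)$, such that $\mathbf W\mathbf U_{\mathcal S}$ equals $\mathbf U$ outside the rows $\mathcal D$, vanishes on those rows, and*
$$\mathbb E(\|\mathbf W\|_F^2+|\mathcal D|)\le3rN/m.$$

*Proof.* On the rows $\mathcal S$, use the projector onto the column space of $\mathbf U_{\mathcal S}$. This contributes at most $r$.

For $i\notin\mathcal S$, let $\boldsymbol w_i$ be the shortest coefficient vector expressing row $i$ of $\mathbf U$ through $\mathbf U_{\mathcal S}$. If it exists and has norm at most 1, use it as row $i$ of $\mathbf W$. Otherwise use zero and put $i$ in $\mathcal D$.

The leverage of row $i$ in $\mathbf U_{\mathcal S\cup\{i\}}$ is $\|\boldsymbol w_i\|^2/(1+\|\boldsymbol w_i\|^2)$, or 1 if $\boldsymbol w_i$ does not exist. So $i$ contributes at most twice its leverage. Leverages sum to at most $r$. By exchangeability, a uniform $i\notin\mathcal S$ has expected leverage at most $r/(m+1)$. ∎

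**Lemma 5.** *Consider one agent's ridge regression. Suppose $\boldsymbol\varphi_t$ and $v_t\le1/4$ are predictable, $Y_t$ has conditional mean $\zeta_t\in[-1,1]$, and $\sigma_t^2:=v_t\operatorname{Var}(Y_t\mid\text{past})\le1/4$. For any $\boldsymbol\beta$ fixed at time zero,*
$$\mathbb E\sum_tv_t(\widehat\tau_t-\zeta_t)^2\le\mathbb E\Big\{\|\boldsymbol\beta\|^2+\sum_t(\boldsymbol\varphi_t^\top\boldsymbol\beta-\zeta_t)^2+2\log\det\Big(\mathbf I+\sum_t\boldsymbol\varphi_t\boldsymbol\varphi_t^\top\Big)\Big\}.$$

*Proof.* Put $a_t=v_t\boldsymbol\varphi_t^\top(\mathbf I+\sum_{s<t}v_s\boldsymbol\varphi_s\boldsymbol\varphi_s^\top)^{-1}\boldsymbol\varphi_t$ and $e_t=v_t(\boldsymbol\varphi_t^\top\widehat{\boldsymbol\beta}_{t-1}-\zeta_t)^2$. By the recursive least squares identity, the minimum of the ridge objective increases at step $t$ by $v_t(Y_t-\boldsymbol\varphi_t^\top\widehat{\boldsymbol\beta}_{t-1})^2/(1+a_t)$. Comparing the final minimum with the value at $\boldsymbol\beta$ gives
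$$\mathbb E\sum_t\frac{e_t+\sigma_t^2}{1+a_t}\le\mathbb E\Big[\|\boldsymbol\beta\|^2+\sum_t\{v_t(\boldsymbol\varphi_t^\top\boldsymbol\beta-\zeta_t)^2+\sigma_t^2\}\Big].$$
Clipping gives $v_t(\widehat\tau_t-\zeta_t)^2\le\min(1,e_t)\le(e_t+a_t)/(1+a_t)$. Finally, $\sum_ta_t/(1+a_t)\le\sum_t\log(1+a_t)$, which is at most the stated log-determinant. ∎

*Proof of Theorem 4.* In drift mode put $k=\kappa=1$. Choose
$$m=\min\big\{N,\lceil(\kappa^2r)^{1/3}N^{2/3}\rceil\big\},\qquad \mathcal E=\Lambda^3rN\{k+\kappa^2(1+T/m)\},\qquad \epsilon=\min\big(1,\sqrt{\mathcal E/n}\big).$$
The bounds are trivial if $m=N$ or $\epsilon=1$. At most $m$ directions are ever added, so the running time is polynomial.

**Approximation.** For large $C_0$, (13) shows that Lemma 3 applies to $\mathbf M=\boldsymbol\tau_{\mathcal S}$ with probability at least $1-1/n$, given $\mathcal S$. We always have $\operatorname{rank}\mathbf P_T\le n$ and $\|\mathbf X-\boldsymbol\tau_{\mathcal S}\|^2\le4n$. Hence
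$$\mathbb E\operatorname{rank}\mathbf P_T\le4r\Lambda,\qquad \mathbb E(\|\mathbf X-\boldsymbol\tau_{\mathcal S}\|^2\mid\mathcal S)\le C\Lambda^3(m+T).$$
Lemma 4 now gives
$$\mathbb E\|\boldsymbol\tau-\mathbf W\mathbf X\|_F^2\le2T\,\mathbb E|\mathcal D|+2\,\mathbb E\big(\|\mathbf W\|_F^2\|\mathbf X-\boldsymbol\tau_{\mathcal S}\|^2\big)\le C\Lambda^3rN(1+T/m).\tag{14}$$

**Regression.** Apply Lemma 5 to each $i\notin\mathcal S$.

In drift mode, condition on all the holdout data, which fixes the features and is independent of the other agents' outcomes. Take $\zeta_{i,t}=\tau_{i,t}$, and use the rows of $\mathbf W$ as comparators.

In forecast mode, include $\mathcal G_{t-1}$ in the past. Take $\zeta_{i,t}=\bar\tau_{i,t}$, and use the rows of $[\boldsymbol\alpha,\boldsymbol\Gamma_1\mathbf W,\dots,\boldsymbol\Gamma_k\mathbf W]$. A3 implies $\|\boldsymbol\alpha\|\le2\kappa\sqrt N$. So the squared norms of these rows sum to at most $\kappa^2(4N+\|\mathbf W\|_F^2)$. Their squared prediction errors sum to at most $kN+\kappa^2\|\boldsymbol\tau-\mathbf W\mathbf X\|_F^2$.

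In both modes the features span at most $1+k\operatorname{rank}\mathbf P_T$ dimensions and have squared norm at most $1+km$. The expected log-determinant is therefore at most $Ckr\Lambda^2$. Put $Q_{i,t}=(\widehat\tau_{i,t}-\zeta_{i,t})^2/w(g_{i,t})$. By (2), $1/w(g_{i,t})\le4v_{i,t}/\epsilon$. Lemma 5 and (14) then give
$$\mathbb E\sum_{i\notin\mathcal S}\sum_tQ_{i,t}\le C\mathcal E/\epsilon=C\epsilon n.\tag{15}$$

**Regret.** Fix $i\notin\mathcal S$ and drop its index. By the AM–GM inequality,
$$|\widehat\tau_t-\zeta_t|\le w(g_t)/8+2Q_t.\tag{16}$$
In forecast mode $g_t=\widehat\tau_t$, so $\chi(g_t,\bar\tau_t)\le\epsilon+2Q_t$.

In drift mode, put $u_t=(|g_t-\tau_t|-|\tau_t|/4)_+$. Then $w(g_t)\le\epsilon+\frac54|\tau_t|+u_t$ and $\chi(g_t,\tau_t)\le\frac43u_t$. Since $g_{t+1}=\widehat\tau_t$, (16) gives
$$u_{t+1}\le\frac{u_t+\epsilon}8+2Q_t+\frac54|\tau_{t+1}-\tau_t|.$$
As $u_1\le1$, summing yields $\sum_tu_t\le C(1+\epsilon T+\sum_tQ_t+\sum_t|\tau_{t+1}-\tau_t|)$.

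The holdout costs at most $mT$. By Lemma 1(e) and (15), the total regret is at most $mT+C\sqrt{n\mathcal E}$, plus $CNV$ in drift mode. Substituting $m$ and $\mathcal E$ proves both parts. ∎

## Appendix E Proof of Theorem 5

**The term $r^{1/3}N^{2/3}T$.** Form $a=\lfloor r/2\rfloor$ pairs of groups, called leaders and followers, with $N_0=\lfloor N/(2a)\rfloor$ agents in each group. Leftover agents have effect zero. Each pair has its own independent uniform signs $s_t$, and $\mathcal G_t$ is generated by the signs up to period $t$. Put $\Delta=N_0^{-1/3}/8$.

Leaders have effect $-1/4+\Delta s_t$. Followers have effect $\Delta s_{t-1}$, and zero in period 1. A1 holds. A3 holds with $\boldsymbol\Gamma_1$ a partial permutation that matches leaders to followers, and with intercepts $-1/4$ for leaders and $1/4$ for followers.

Fix a pair and a period $t<T$, and let $K$ be the expected number of its leaders treated in that period. Given the other signs, $s_t$ affects the history through period $t$ only via those leaders' rewards. Each contributes divergence at most $37\Delta^2$. By Pinsker's and Jensen's inequalities, the average total variation distance between the histories under $s_t=\pm1$ is at most $(37K\Delta^2/2)^{1/2}$.

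If $K\le1/(74\Delta^2)$, the followers lose at least $N_0\Delta/4$ in period $t+1$. Otherwise the leaders lose $K/4\ge1/(296\Delta^2)$ in period $t$. Both quantities are at least $cN_0^{2/3}$. Summing over pairs and periods gives $c\,r^{1/3}N^{2/3}T$.

**The term $N\sqrt{rT}$.** Let $\rho\in(r/4,r/2]$ be a power of two, and let $N_1=\rho\lfloor N/(2\rho)\rfloor\in[N/4,N/2]$. Stack Hadamard matrices to form $\mathbf H\in\{\pm1\}^{N_1\times\rho}$ with $\mathbf H^\top\mathbf H=N_1\mathbf I$. Let $\mathbf E$ be an $(N-N_1)\times\rho$ matrix of independent uniform signs, and put
$$\mathbf U=\begin{bmatrix}\mathbf H/4\\ \Delta\mathbf E\end{bmatrix},\qquad \Delta=c\sqrt{\rho/T}.$$
Let $\boldsymbol z_t$ cycle through the coordinate vectors under the cyclic shift $\boldsymbol\Pi$. For each fixed $\mathbf E$, the effects are deterministic and satisfy $\boldsymbol\tau_t=\boldsymbol\Gamma_1\boldsymbol\tau_{t-1}$, where
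$$\boldsymbol\Gamma_1=\mathbf U\boldsymbol\Pi\,[\,4\mathbf H^\top/N_1,\ \mathbf 0\,],\qquad \|\boldsymbol\Gamma_1\|\le1+4\Delta\|\mathbf E\|/\sqrt{N_1}.$$
For small $c$, (13) gives $\|\boldsymbol\Gamma_1\|\le2$ with probability at least $7/8$.

Each sign of $\mathbf E$ affects at most $2T/\rho$ entries. By Lemma 2, each action of the last $N-N_1$ agents is wrong with probability at least $1/4$. With probability at least $1/8$, that action is wrong and the instance satisfies A3. Some admissible instance therefore has regret at least $\Delta NT/16\ge cN\sqrt{rT}$.

Taking the worse of the two constructions completes the proof. ∎
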